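# Latent Class Clustering with Missing Not At Random Data: the Exact Identifiability Threshold for Binary Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

In the MNARz model of Sportisse et al., each cluster has its own probability of missingness, shared by all variables. We determine how many clusters this model can identify when the variables are independent given the cluster. For $d\ge 2$ binary variables, the model with $K$ clusters is generically identifiable if and only if $K<2^{d-1}$. The sufficient condition used so far allows about the square root of this number, and complete data allow at most $2^d/(d+1)$ clusters. At $K=2^{d-1}$ with $d\ge4$, the Fisher information is generically nonsingular, yet we construct an open set of non-identifiable parameters. For arbitrary numbers of levels, we locate the threshold up to about half the number of parameters of one cluster. For binary variables and $K\ge2$, the exact threshold extends to the logistic MNARyz mechanism, in which missingness also depends on the missing value.

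## 1 Introduction

Model-based clustering can use the pattern of missing values as information on the partition. Sportisse et al. (2021) develop this idea for a family of missing not at random (MNAR) mechanisms. They recommend the simplest one, MNARz, which attaches a single missing rate to each cluster. Their experiments show that this mechanism can improve classification. Their identifiability guarantee for categorical data, however, is inherited from the complete-data model and gains nothing from the pattern. We ask how far that guarantee can be improved.

**Related works.** The categorical result of Sportisse et al. (Proposition 3 of their slides) rests on Allman et al. (2009), whose condition for binary variables is $d\ge 2\lceil\log_2K\rceil+1$. Much more is now known for complete data. After Bocci and Chiantini (2013), Casarotti and Mella (2023) obtain generic identifiability for $K<\lfloor 2^d/(d+1)\rfloor$ and $d\ge5$. A parameter count excludes $K>2^d/(d+1)$, so no reduction to complete data can go further.

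The MNARz model is a secant variety of a toric variety, but the general results we know do not determine its threshold. The toric criterion of Laface et al. (2022) discards the lattice points of a largest hyperplane section. Here these are more than half of the points, so the criterion stops below $2^{d-2}$. The bound of Blomenhofer and Casarotti (2023) assumes an irreducible group representation and leaves an additive gap. Neither result addresses the case where the numbers of parameters and equations are equal. In that case a second complex decomposition would not suffice, since a statistical counterexample needs real probabilities and positive proportions.

**Contributions.** We give the exact threshold for all $d\ge2$ binary variables, including the equality case (Theorem 1). We then give bounds for arbitrary numbers of levels (Theorem 2). Finally, we show that the logistic MNARyz mechanism has the same threshold for binary variables and $K\ge 2$ (Theorem 3).

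## 2 Missing data in the latent class model

### 2.1 The MNARz model

Individual $i$ belongs to cluster $k\in\{1,\dots,K\}$ with probability $\pi_k>0$, which we write $z_{ik}=1$. Given the cluster, the variables $y_{ij}\in\{0,\dots,\ell_j-1\}$, $j=1,\dots,d$, are independent, with $\mathbb P(y_{ij}=l\mid z_{ik}=1)=p_{kj}^l>0$. Throughout, $d\ge2$ and $\ell_j\ge2$.

The indicator $c_{ij}$ equals 1 when $y_{ij}$ is missing. The indicators are independent given $(y_i,z_i)$, and under MNARz
$$\mathbb P(c_{ij}=1\mid y_i,z_{ik}=1)=\rho(\alpha_k)=:1-u_k .$$
We take $u_k\in(0,1)$ as the parameter, so the link $\rho$ plays no role.

A parameter is *identifiable* if every parameter with $K$ clusters and the same law of $(y_i^{\rm obs},c_i)$ is a relabelling of it. A property is *generic* if it holds outside a proper algebraic subset, hence outside a Lebesgue null set.

### 2.2 Reinterpretation as a moment problem

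Put $x_{kj}^l=u_kp_{kj}^l$ for $l\ge1$. Cluster $k$ is then a point $\xi_k=(x_k,u_k)$ of an open set $\mathcal D\subset\mathbb R^{\nu-1}$, where
$$\nu=2+\sum_j(\ell_j-1).$$
Within a cluster, entry $j$ is recorded as $l\ge1$, as $0$, or as missing, with probabilities $x_j^l$, $u-\sum_l x_j^l$ and $1-u$. These functions have the same span as $1$, $u$ and the $x_j^l$.

Let $V$ be the span of the monomials of degree at most $d$ that contain, for each $j$, at most one factor $x_j^l$. Knowing the observed law amounts to knowing the linear form
$$\Psi(\pi,\xi)=\sum_{k=1}^K\pi_k\,\mathrm{ev}_{\xi_k}\in V^*,\qquad \mathrm{ev}_\xi(F)=F(\xi).$$
Counting monomials gives
$$N=\dim V=\sum_{J\subset\{1,\dots,d\}}(d-|J|+1)\prod_{j\in J}(\ell_j-1)=\Big(1+\sum_j\frac1{\ell_j}\Big)\prod_j\ell_j .$$
For binary variables, $\nu=d+2$ and $N=2^{d-1}(d+2)$. The $K\nu-1$ parameters therefore match the $N-1$ equations exactly at $K=2^{d-1}$.

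## 3 Identifiability

### 3.1 Binary data

The following result is proven in Appendix B.

**Theorem 1.** *Consider the MNARz latent class model with $d\ge2$ binary variables.*

1. *If $K<2^{d-1}$, the model is generically identifiable.*
2. *If $K=2^{d-1}$ and $d\ge4$, the Fisher information is generically nonsingular, but there is a nonempty open set of non-identifiable parameters.*
3. *If $K>2^{d-1}$, or if $K=2^{d-1}$ and $d\in\{2,3\}$, a generic parameter shares its observed law with a continuum of others.*

Thus $K\ge2$ clusters require exactly $\lfloor\log_2K\rfloor+2$ variables. For large $d$, class-dependent missingness multiplies the number of identifiable clusters by about $(d+1)/2$.

| Number of clusters | $d=4$ | $d=6$ | $d=8$ | $d=10$ |
|---|---|---|---|---|
| Allowed by $d\ge2\lceil\log_2K\rceil+1$ | 2 | 4 | 8 | 16 |
| Upper bound with complete data | 3 | 9 | 28 | 93 |
| Exact maximum under MNARz | 7 | 31 | 127 | 511 |

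### 3.2 General categorical data

The next result is proven in Appendix C.

**Theorem 2.** *For arbitrary $\ell_1,\dots,\ell_d$, the MNARz latent class model is generically identifiable if $K\le N/\nu-(\nu+1)/2$. It is not generically identifiable if $K>N/\nu$.*

When the $\ell_j$ are bounded, $N/\nu$ is exponential in $d$, while the undecided range has length $O(d)$.

### 3.3 Dependence on the missing value

For binary variables, the MNARyz mechanism reads
$$\mathbb P(c_{ij}=1\mid y_i,z_{ik}=1)=\rho(\alpha_k+\beta_jy_{ij}),\qquad y_{ij}\in\{0,1\}.$$
Sportisse et al. report that mechanisms depending on $y$ are not identifiable for categorical data. For this mechanism with the logistic link, generic identifiability does hold over almost the same range as for MNARz. The proof is in Appendix D.

**Theorem 3.** *With $d\ge2$ binary variables and logistic $\rho$, the MNARyz latent class model is generically identifiable if and only if $2\le K<2^{d-1}$. Genericity refers to the coordinates $(\pi,p,e^\alpha,e^\beta)$.*

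## 4 Concluding remarks

Under MNARz, the observed data can identify clusters that the complete data $y_i$ alone cannot. For binary variables this gain ends exactly at $2^{d-1}$ clusters. When $d\ge4$, neither a parameter count nor the generic rank of the Fisher information detects the failure at that value.

These results concern the population law and do not bound the sample size needed near the threshold. The range left undecided by Theorem 2 remains open.

## Appendix A. Tools

Let $E$ be a finite-dimensional space of real polynomials in $m$ variables. A *double point* $\xi$ imposes the $m+1$ conditions $F(\xi)=0$, $\nabla F(\xi)=0$. Their span in $E^*$ is denoted $T_\xi$. A *simple point* imposes only $F(\xi)=0$. The *kernel* of a set of points is the subspace of $E$ satisfying their conditions.

We call $(E,K)$ *regular* if $K$ generic double points impose independent conditions. One independent configuration suffices for this, and regularity passes to smaller $K$. Each additional generic simple point lowers the dimension of a nonzero kernel by one.

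### A.1 Regularity and identifiability

We use the following form of Massarenti and Mella (2024, Theorem 1.5), restated through Terracini's lemma and the trisecant lemma.

> Let $X$ be an irreducible, non-degenerate complex projective variety with generically finite Gauss map. If the affine tangent spaces at $K+1$ general points are linearly independent, then a general linear combination of $K$ points of $X$ has no other decomposition into $K$ points of $X$.

**Lemma 1.** *(a) If $(V,K+1)$ is regular, the MNARz model with $K$ clusters is generically identifiable. (b) If $(V,K)$ is not regular, a generic parameter shares its observed law with a continuum of others.*

*Proof.* (a) Let $X$ be the closure of $\{[\mathrm{ev}_\xi]:\xi\in\mathbb C^{\nu-1}\}$. It is irreducible and non-degenerate, with affine tangent spaces $T_\xi$. The polynomials $ux_j^l$ belong to $V$, and their only common singular point is $0$. Hence $T_\xi=T_0$ forces $\xi=0$. Since $V$ is invariant under translations, the Gauss map is generically injective. The cited theorem applies, and its exceptional set meets the real parameter space inside a proper algebraic subset.

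(b) Let the weights vary freely in $(0,\infty)^K$. The image of the differential of $\Psi$ is $T_{\xi_1}+\dots+T_{\xi_K}$, so the differential is nowhere injective. By the constant rank theorem, generic fibres have positive dimension. The total weight is constant on each fibre because $1\in V$. ∎

### A.2 A criterion for two positive decompositions

Over $\mathbb C$, uniqueness in the equality case forces a tangential projection to be birational (Ciliberto and Russo, 2006, following Bronowski). We need a real version that keeps track of signs.

Let $W$ be a space of polynomials in $m$ variables, of dimension $m+1$. Write a basis as a vector $W(\xi)\in\mathbb R^{m+1}$. We call $W$ *two-sheeted* if there are *witnesses* $\xi\ne\xi'$ in $\mathbb R^m$ such that
$$W(\xi')=\lambda W(\xi)\ \text{ for some }\lambda>0,\qquad \det(W,\partial_1W,\dots,\partial_mW)\ne0\ \text{ at }\xi\text{ and }\xi'.$$
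The inverse function theorem, applied to $(w,\xi)\mapsto wW(\xi)$, has two consequences. First, the property is open in $W$. Second, $\xi$ can be moved in an open set, with $\xi\mapsto\xi'$ a diffeomorphism. In particular, both witnesses can be chosen off the zero set of any given nonzero polynomial.

For $K\ge1$, we call the pair $(E,K)$ *two-sheeted* if some $K-1$ double points and $\dim E-(m+1)K\ge0$ simple points have a two-sheeted kernel. That kernel has dimension $m+1$, so the conditions are independent. The property therefore survives small perturbations of the points and of $E$. It also implies that $(E,K)$ is regular, since one more double point at a witness reduces the kernel to zero.

**Lemma 2.** *If $N=K\nu$ and $(V,K)$ is two-sheeted, the MNARz model has a nonempty open set of non-identifiable parameters.*

*Proof.* Let $W$ be the two-sheeted kernel of double points $\xi_1,\dots,\xi_{K-1}$. Let $\vartheta$ denote these points with unit weights, and let $\Psi'$ be the map $\Psi$ for $K-1$ clusters. The image of $D\Psi'(\vartheta)$ is the annihilator of $W$. Hence
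$$\lambda\,\mathrm{ev}_\xi-\mathrm{ev}_{\xi'}=D\Psi'(\vartheta)h_0$$
for some $h_0$. The expression
$$G_\varepsilon(h,w,\zeta)=\frac{\Psi'(\vartheta+\varepsilon h)-\Psi'(\vartheta)}{\varepsilon}+w\,\mathrm{ev}_\zeta$$
is polynomial in all its arguments, including $\varepsilon$. We have $G_0(h_0,1,\xi')=\lambda\,\mathrm{ev}_\xi$, and the determinant condition at $\xi'$ makes $DG_0$ invertible there. For small $\varepsilon>0$, the implicit function theorem gives $(h_\varepsilon,w_\varepsilon,\zeta_\varepsilon)$ near $(h_0,1,\xi')$ with
$$\Psi'(\vartheta+\varepsilon h_\varepsilon)+\varepsilon w_\varepsilon\,\mathrm{ev}_{\zeta_\varepsilon}=\Psi'(\vartheta)+\varepsilon\lambda\,\mathrm{ev}_\xi .$$

Both sides have $K$ real atoms with positive weights. They are not relabellings of each other: $\xi'\neq\xi$, and $\xi'\ne\xi_k$ for all $k$ because $W(\xi')\ne0$. The differential of $\Psi$ is invertible at both.

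The two sides have the same total weight, which we normalise to 1. The maps $\xi\mapsto\xi_*+\delta\xi$ preserve $V$, and for $\xi_*\in\mathcal D$ and small $\delta>0$ they move all atoms into $\mathcal D$. By the inverse function theorem, every parameter near the first has the same law as some parameter near the second. ∎

### A.3 Splitting

If $E$ has degree at most one in a group of variables $t=(t_1,\dots,t_h)$, we may homogenise and impose conditions at points with $t\in\mathbb P^h(\mathbb R)$. In each affine chart, these conditions vary continuously with the point. Independence and two-sheetedness obtained with some imposed points at infinity thus carry over to nearby finite points. Witnesses are always finite.

The regularity assertion below is the splitting argument of Abo et al. (2009).

**Lemma 3.** *Let $E=A_0\oplus t_1A_1\oplus\dots\oplus t_hA_h$, where the $A_i$ are spaces of polynomials in $\zeta\in\mathbb R^m$. Let $K=\sum_iK_i$ with $K_i\geq 0$. Suppose that every $(A_i,K_i)$ is regular and that*
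$$mK_i+K\le\dim A_i\qquad(0\le i\le h).\tag{1}$$
*Then $(E,K)$ is regular. If moreover $(A_0,K_0)$ is two-sheeted, so is $(E,K)$.*

*Proof.* Write $F=\sum_it_iF_i(\zeta)$, and let $e_0,\dots,e_h$ be the coordinate points of $\mathbb P^h$. A double point at $(\zeta,e_i)$ imposes a double point on $F_i$ and a simple point on every other $F_j$. A simple point at $(\zeta,e_i)$ concerns only $F_i$.

Place $K_i$ double points and $\dim A_i-mK_i-K$ simple points over $e_i$. Block $A_i$ then receives $K_i$ double points and $\dim A_i-(m+1)K_i$ simple points. For generic positions, these conditions are independent in every block. This proves regularity.

Now delete one double point over $e_0$. For positions in a nonempty open set, the kernel $W_0$ in $A_0$ is two-sheeted. For generic positions in that set, the kernel in each other block is a line $\mathbb Rg_i$. The kernel in $E$ is then
$$W=W_0\oplus\mathbb Rt_1g_1\oplus\dots\oplus\mathbb Rt_hg_h .$$
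Choose witnesses $\zeta,\zeta'$ for $W_0$ at which $g_1\cdots g_h\ne0$. Then $(\zeta,0)$ and $(\zeta',0)$ are witnesses for $W$. Indeed, the new coordinates vanish at both, and the determinant is multiplied by $g_1\cdots g_h$. ∎

## Appendix B. Proof of Theorem 1

For $d,e\ge0$, set
$$V_{d,e}=\operatorname{span}\{x^au^r:\ a\in\{0,1\}^d,\ |a|+r\le d+e\},\qquad \dim V_{d,e}=2^{d-1}(d+2+2e).$$
For binary data $V=V_{d,0}$. We will repeatedly use
$$V_{d,e}=V_{d-1,e+1}\oplus x_dV_{d-1,e}.\tag{2}$$

### B.1 Two variables

**Lemma 4.** *The pair $(V_{2,e},K)$ is two-sheeted for $1\le K\le e+1$.*

*Proof.* Start with $e=0$ and $K=1$, in coordinates $(x_1,x_2,u)$. Take the simple points
$$(0,0,-2),\quad(-1,1,-1),\quad(\sqrt3,\sqrt3,1),\quad(-\sqrt3,-\sqrt3,1).$$
They are not coplanar, so their kernel has dimension 4. A basis is
$$x_1u-x_2,\qquad x_2u-x_1,\qquad x_1x_2-u^2-2u,\qquad(1-u)(2+u)+x_1-x_2 .$$
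Its values at $\xi=(0,0,0)$ and $\xi'=(1,-1,-1)$ are $(0,0,0,2)$ and $(0,0,0,4)$. The Jacobian determinant of the first three polynomials is $2$ at $\xi$ and $-4$ at $\xi'$. The kernel is therefore two-sheeted.

We induct on $e$, maintaining the following property: some simple point $\omega$ has a strictly smaller $u$-coordinate than all other points, witnesses included. Given a configuration for $(V_{2,e},K)$ with kernel $W$, there are two ways to pass to $V_{2,e+1}$.

* *Keeping $K$.* Add the four simple points $\{0,1\}^2\times\{u_0\}$, with $u_0<u(\omega)$.
* *Increasing $K$ by one.* Make $\omega$ a double point, add the simple point $\omega+(1,1,0)$, and put $u_0=u(\omega)$.

The restriction of $F\in V_{2,e+1}$ to the plane $u=u_0$ lies in the span of $1,x_1,x_2,x_1x_2$. In both cases the new conditions force it to vanish. So $F=(u-u_0)F'$ with $F'\in V_{2,e}$, and the remaining conditions say exactly that $F'\in W$. In the second case, the condition $F'(\omega)=0$ comes from $\partial_uF(\omega)=0$.

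The new kernel $(u-u_0)W$ is two-sheeted, because $u-u_0$ is positive at both witnesses. Lowering one new simple point slightly restores the inductive property. ∎

### B.2 Below the equality case

**Lemma 5.** *If $d\ge2$, $K\ge1$ and $(d+2)K\le\dim V_{d,e}-(d-1)$, then $(V_{d,e},K)$ is two-sheeted.*

*Proof.* For $d=2$ this is Lemma 4. Let $d\ge3$ and $D=\dim V_{d,e}$. The two blocks in (2) have $d$ variables, and their dimensions are $D_0=D/2+2^{d-2}$ and $D_1=D/2-2^{d-2}$.

First take the largest admissible $K$, so that $K\ge2^{d-1}-1$ and $D\le(d+2)K+2d$. Put $K_1=\lfloor(D_1-K)/d\rfloor$ and $K_0=K-K_1$. Then
$$dK_1+K\le D_1,\qquad dK_0+K\le(d+2)K-D_1+d-1\le D_0,$$
which is (1). These inequalities also give $dK_i\le D_0-K\le dK/2+d+2^{d-2}$, whence
$$\min(K_0,K_1)\ge K/2-1-2^{d-2}/d .$$

For $d\ge4$, the right side is at least $3\cdot2^{d-4}-3/2>d-3$. For $d=3$ and $e\ge1$, it is positive because $K\ge5$. For $d=3$ and $e=0$, we have $(K_0,K_1)=(2,1)$. So $K_0,K_1\ge d-2$ in all cases, and
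$$D_i-(d+1)K_i\ge K-K_i\ge d-2 .$$
The induction hypothesis applies to both blocks, and Lemma 3 concludes.

For smaller $K$, decrease the $K_i$ while keeping $K_0\ge1$ and $K_1\ge0$. Both (1) and the bound $D_i-(d+1)K_i\ge d-2$ persist. ∎

### B.3 The equality case

At $K=2^{d-1}$, the splitting (2) would require $K_0=2^{d-2}(d+1)/d$, which is rarely an integer. To get around this, we first spend some double points to annihilate one coefficient of $F$. The conditions they leave on the other coefficients can be shared between the two blocks so as to correct the remainder.

**Lemma 6.** *For $d\ge4$, the pair $(V_{d,0},2^{d-1})$ is two-sheeted.*

*Proof.* We treat $d=4$ and $d=5$ directly, then pass from $d-2$ to $d$.

**Case $d=4$.** Apply Lemma 3 to (2) with $(K_0,K_1)=(5,3)$. The blocks have dimensions 28 and 20, so (1) holds with equality. Lemma 5 covers both blocks.

**Case $d=5$.** Write
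$$F=\sum_{b\in\{0,1\}^3}F_b\,x_3^{b_1}x_4^{b_2}x_5^{b_3},$$
where $F_b\in V_{2,3-|b|}$ is a polynomial in $(x_1,x_2,u)$. Place three double points at $(x_3,x_4,x_5)=(0,\infty,\infty)$, with remaining coordinates $\eta_1,\eta_2,\eta_3$. They impose double points on $F_{011}$, and simple points on $F_{111}$, $F_{010}$ and $F_{001}$.

Lemma 3 and (2), with $(K_0,K_1)=(1,1)$, show that $(V_{1,2},2)$ is regular. With $(K_0,K_1)=(2,1)$, they then show that $(V_{2,1},3)$ is regular. Since $\dim V_{2,1}=12$, for generic $\eta$ the kernel of the three points is
$$E(\eta)=\{F:\ F_{011}=0,\ \text{ and }F_{111},F_{010},F_{001}\text{ vanish at }\eta_1,\eta_2,\eta_3\}.$$

It suffices to find one $\eta$ for which these nine evaluations are independent and $(E(\eta),13)$ is two-sheeted. Both properties then hold at nearby generic $\eta$, and adding the three double points gives the claim.

Take the $\eta_a$ generic subject to $x_1=0$. Let $U_e$ denote $V_{2,e}$ in the variables $(x_2,x_3,u)$, and let $L_e$ denote $V_{1,e}$ in $(x_2,u)$. Let $L_e'\subset L_e$ be the subspace vanishing at the three $\eta_a$, which has codimension 3. Then $E(\eta)$ decomposes as in the following table, whose rows also define the intermediate spaces.

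| Splitting $A_0\oplus tA_1$ | $m$ | $\dim A_0,\ \dim A_1$ | $K_0,\ K_1$ |
|---|---|---|---|
| $E(\eta)=E_0\oplus x_1E_1$ | 5 | 48, 43 | 7, 6 |
| $E_0=G\oplus x_5H$ | 4 | 33, 15 | 6, 1 |
| $G=U_3\oplus x_4U_2'$ | 3 | 20, 13 | 4, 2 |
| $H=U_2'\oplus x_4(x_3L_1')$ | 3 | 13, 2 | 1, 0 |
| $U_2'=L_3'\oplus x_3L_2$ | 2 | 6, 7 | 1, 1 |
| $E_1=V_{3,1}\oplus x_5J$ | 4 | 28, 15 | 5, 1 |
| $J=U_1\oplus x_4(x_3L_0)$ | 3 | 12, 3 | 1, 0 |

We have $\dim E(\eta)=91=112-12-9$, so the nine evaluations are independent. Every row satisfies (1). One generic double point imposes independent conditions on each of $U_1$, $L_2$ and $L_3'$. The pair $(V_{3,1},5)$ is regular by Lemma 5, and $(U_3,4)$ is two-sheeted by Lemma 4. Reading the table upwards, Lemma 3 shows that all the pairs are regular, and that $(G,6)$, $(E_0,7)$ and $(E(\eta),13)$ are two-sheeted.

**Case $d\ge6$.** Put $M=2^{d-5}$, so that $K=16M$. Write
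$$F=F_{00}+x_{d-1}F_{10}+x_dF_{01}+x_{d-1}x_dF_{11},\qquad F_{ab}\in V_{d-2,\,2-a-b}.$$
Place $4M$ double points at $(x_{d-1},x_d)=(\infty,\infty)$, with remaining coordinates $\eta_a$. They impose double points on $F_{11}$, and simple points on $F_{10}$ and $F_{01}$. By induction, $(V_{d-2,0},4M)$ is regular, so for generic $\eta$ their kernel is
$$E(\eta)=\{F:\ F_{11}=0,\ \ F_{10}(\eta_a)=F_{01}(\eta_a)=0\text{ for all }a\}.$$
As before, it suffices to find one $\eta$ for which these evaluations are independent and $(E(\eta),12M)$ is two-sheeted.

Set
$$q=\lceil M/d\rceil,\quad r_1=dq-M,\quad r_0=4M-r_1,\quad K_0=6M+2q,\quad K_1=6M-2q .$$
Then $0\le r_1\le d-1\le4M$. Since $q\le M/2$, we also have $5M\le K_1\le6M\le K_0\le7M$.

Take $r_0$ of the $\eta_a$ with $x_1=0$ and the other $r_1$ with $x_1=\infty$, their remaining coordinates being generic. Then
$$E(\eta)=E_0\oplus x_1E_1,\qquad E_i=V_{d-3,\,3-i}\oplus x_{d-1}B_i\oplus x_dB_i,$$
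where $B_i\subset V_{d-3,\,2-i}$ is cut out by $r_i$ generic simple points. These points impose independent conditions, and
$$\dim V_{d-3,\,3-i}=2M(d+5-2i),\qquad\dim B_i=2M(d+3-2i)-r_i .$$
Summing gives $\dim E_i=dK_i+12M$, which is (1) with equality. By Lemma 3, it remains to prove that each $(E_i,K_i)$ is two-sheeted.

Fix $i$. Let $D_0,D_1,D_2$ be the dimensions of the three blocks of $E_i$, which have $d-2$ variables. Put
$$\bar k_b=\lfloor(D_b-K_i)/(d-2)\rfloor .$$
The bounds above give $D_b>K_i$, $\bar k_0\ge1$ and $\bar k_b\le2M(d+2)/(d-2)\le4M$.

The three numerators sum to $(d-2)K_i+K_{1-i}$, and $K_{1-i}\ge5M\ge2(d-3)$. Each rounding loses at most $(d-3)/(d-2)$, so $\sum_b\bar k_b>K_i-1$. We can therefore write $K_i=k_0+k_1+k_2$ with $0\le k_b\le\bar k_b$ and $k_0\ge1$. These numbers satisfy (1), and
$$D_b-(d-1)k_b\ge K_i-k_b\ge M\ge d-4 .$$

By Lemma 5, $(V_{d-3,\,3-i},k_0)$ is two-sheeted, and $(V_{d-3,\,2-i},k_b)$ is regular for $b=1,2$. The last display leaves room for the $r_i$ generic simple points, so $(B_i,k_b)$ is regular too. Lemma 3 with $h=2$ concludes. ∎

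### B.4 End of the proof

If $K>2^{d-1}$, then $K\nu>N$ and Lemma 1(b) applies.

Let $d\ge4$. By Lemma 6, $(V,2^{d-1})$ is regular, so Lemma 1(a) gives part 1. Regularity also makes the differential of $\Psi$ generically injective at $K=2^{d-1}$. As all cell probabilities are positive, the Fisher information is generically nonsingular. Lemmas 2 and 6 give the rest of part 2.

It remains to treat $d\in\{2,3\}$. The case $K=1$ is immediate. For $d=3$ and $K\in\{2,3\}$, the observed law is a $3\times3\times3$ array whose three factor matrices generically have full column rank. Such a decomposition is unique up to permutation and scaling (Kruskal, 1977). The scaling is fixed because the columns sum to one.

For $d=2$ and $K=2$, let $f_j(x_j,u)$ be a nonzero affine function vanishing at both cluster points. Then $f_1f_2\in V$ is singular at both.

For $d=3$ and $K=4$, we use the classical exceptional cubic of $\mathbb P^4$. Four generic points and the three points at infinity of the $x_j$-axes lie on a rational normal quartic. Its secant variety is a cubic hypersurface, singular along the curve. Singularity at the three points at infinity excludes every monomial divisible by some $x_j^2$. So the cubic belongs to $V$, and it is singular at the four given points.

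In both cases $N$ conditions leave a nonzero kernel, so $(V,K)$ is not regular. Lemma 1(b) completes part 3. ∎

## Appendix C. Proof of Theorem 2

The negative assertion follows from Lemma 1(b). For the positive one, we use the stationarity argument of Ådlandsvik and Nenashev, as presented by Blomenhofer and Casarotti (2023). A deformation argument replaces their irreducibility assumption.

For generic points, let $S_k=T_{\xi_1}+\dots+T_{\xi_k}$ and $a_k=\dim(T_0\cap S_k)$. The sequence $a_k$ is nondecreasing. By translation invariance, $\dim S_{k+1}=\dim S_k+\nu-a_k$.

**Claim.** *If $0<a_k=a_{k+1}$, then $S_k=V^*$.*

Under this hypothesis, adding a generic point does not change $R=T_0\cap S_k$. Exchanging the points one at a time shows that $R$ is the same for all generic $k$-tuples. Hence $R$ is invariant under every linear change of variables that preserves $V$.

Invariance under diagonal scalings shows that $R$ contains a form $F\mapsto(\mathcal LF)(0)$, where $\mathcal L$ is the identity or a partial derivative. By translation invariance, for any such $\mathcal L$, every $F$ in the kernel of $k$ generic double points satisfies $\mathcal LF\equiv0$. If $\mathcal L$ is the identity, the claim follows.

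Otherwise we use the shears $x_j^l\mapsto x_j^l+u$ and the permutations of the levels $l\ge1$. They show that, for some $j$, the space $R$ contains $\partial/\partial x_j^l$ at $0$ for every $l$. So every polynomial in a generic kernel is free of the variables $x_j^l$.

Take $F$ in such a kernel, and a direction $v$ in the other variables. Let $\tau_i$ be the $x_j^1$-coordinate of $\xi_i$, and move $\xi_i$ to $\xi_i+t\tau_iv$. The kernel has constant dimension for small $t$. Thus $F$ extends to a smooth family $F_t$ of kernel elements, all free of the $x_j^l$. Differentiating the conditions at $t=0$ gives
$$\dot F(\xi_i)+\tau_i\,\partial_vF(\xi_i)=0,\qquad\nabla\dot F(\xi_i)+\tau_i\nabla\partial_vF(\xi_i)=0 .$$
Since $\partial_vF(\xi_i)=0$, the polynomial $\dot F+x_j^1\partial_vF$ is singular at every $\xi_i$. It belongs to $V$, so it is free of $x_j^1$, which means $\partial_vF=0$. As $v$ was arbitrary, $F$ is constant, hence zero. This proves the claim.

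Let $\kappa$ be the first index with $a_\kappa>0$, so that $(V,\kappa)$ is regular. By the claim, from $\kappa$ onwards $a_k$ increases strictly until it reaches $\nu$. Therefore
$$N=\sum_{k\ge0}(\nu-a_k)\le\kappa\nu+\frac{\nu(\nu-1)}2 .$$
If $K\le N/\nu-(\nu+1)/2$, then $K+1\le\kappa$, and Lemma 1(a) applies. ∎

## Appendix D. Proof of Theorem 3

Put $a_k=e^{\alpha_k}$, $b_j=e^{\beta_j}$ and $p_{kj}=p_{kj}^1$. In cluster $k$, entry $j$ is recorded as $0$, as $1$, or as missing (written $?$), with probabilities
$$v_{kj}^0=\frac{1-p_{kj}}{1+a_k},\qquad v_{kj}^1=\frac{p_{kj}}{1+a_kb_j},\qquad v_{kj}^?=a_k(v_{kj}^0+b_jv_{kj}^1).$$

**Reduction to MNARz.** Multiply the probability of each observed record by $b_j$ for every entry $j$ equal to 1, and renormalise. For fixed $b$, this is a bijection on laws. The result is an MNARz law with
$$u_k=\frac1{1+a_k},\qquad\tilde p_{kj}=\frac{b_jv_{kj}^1}{v_{kj}^0+b_jv_{kj}^1},\qquad\tilde\pi_k\propto\pi_k\prod_j(1+a_k)(v_{kj}^0+b_jv_{kj}^1).$$
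The change of parameters $(\pi,p,a,b)\mapsto(\tilde\pi,\tilde p,u,b)$ is a birational diffeomorphism onto the product of the MNARz parameter space and $(0,\infty)^d$. By Theorem 1, there is an open set of non-identifiable parameters when $K\ge2^{d-1}$. When $K<2^{d-1}$, it suffices to identify $b$.

**Identification of $b$.** Let $2\le K<2^{d-1}$, so that $d\ge3$. For each value $w$ of the recorded entries $3,\dots,d$, the observed law $P$ satisfies
$$P(?,0,w)+b_2P(?,1,w)=P(0,?,w)+b_1P(1,?,w).$$
Indeed, both sides equal $\sum_k\pi_ka_k(v_{k1}^0+b_1v_{k1}^1)(v_{k2}^0+b_2v_{k2}^1)P_k(w)$, where $P_k$ is the law of $w$ in cluster $k$.

These equations determine $b_1$ and $b_2$ whenever the vectors $P(?,1,\cdot)$ and $P(1,?,\cdot)$ are linearly independent. They are independent for two clusters with different laws $P_k$ and different ratios $v_{k1}^?v_{k2}^1/(v_{k1}^1v_{k2}^?)$. This persists when further clusters are added with small weights, so independence is generic. The same argument applies to every pair of variables, and $b$ is generically identified.

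**One cluster.** For $K=1$, the model has $2d+1$ parameters, while the observed law is determined by $2d$ marginal probabilities. By the constant rank theorem, it is not generically identifiable. ∎

## References

Abo, H., Ottaviani, G., Peterson, C. (2009). Induction for secant varieties of Segre varieties. *Trans. Amer. Math. Soc.* 361.

Allman, E. S., Matias, C., Rhodes, J. A. (2009). Identifiability of parameters in latent structure models with many observed variables. *Ann. Statist.* 37.

Blomenhofer, A. T., Casarotti, A. (2023). Nondefectivity of invariant secant varieties. arXiv:2312.12335.

Bocci, C., Chiantini, L. (2013). On the identifiability of binary Segre products. *J. Algebraic Geom.* 22. arXiv:1105.3643.

Casarotti, A., Mella, M. (2023). From non-defectivity to identifiability. *J. Eur. Math. Soc.* 25. arXiv:1911.00780.

Ciliberto, C., Russo, F. (2006). Varieties with minimal secant degree and linear systems of maximal dimension on surfaces. *Adv. Math.* 200.

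Kruskal, J. B. (1977). Three-way arrays: rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics. *Linear Algebra Appl.* 18.

Laface, A., Massarenti, A., Rischter, R. (2022). On secant defectiveness and identifiability of Segre–Veronese varieties. *Rev. Mat. Iberoam.* 38. arXiv:2006.02395.

Massarenti, A., Mella, M. (2024). Bronowski's conjecture and the identifiability of projective varieties. *Duke Math. J.* 173. arXiv:2210.13524.

Sportisse, A., Marbac, M., Laporte, F., Celeux, G., Boyer, C., Josse, J., Biernacki, C. (2021). Model-based clustering with missing not at random data. arXiv:2112.10425, and accompanying slides.
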